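# How Large May Donations Be? Sharp Complexity Thresholds for Welfare-Monotone Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

## Abstract

In participatory budgeting with donations, citizens may pay part of a project's cost themselves. Chen, Lackner, and Maly proposed that a larger donation should never lower the welfare of the outcome, but their rules that achieve this are computationally hard. We determine when such hardness is unavoidable, in terms of the largest fraction $\gamma$ of a project's cost that donations may cover.

We consider instances without diversity constraints and all deterministic rules that are exhaustive and non-degenerate. The latter means that, without donations, the outcome is within a polynomial factor of the best single affordable project. Assume $\mathrm P\ne\mathrm{NP}$. For three of the model's four welfare notions, a welfare-monotone rule of this kind can run in polynomial time if and only if $\gamma\le 1-1/\sqrt2\approx 29.3\%$. For the fourth, the sum of additive utilities with numbers in binary, the condition is $\gamma<1/2$. In the tractable cases, we also obtain donation-no-harm and donation-project-monotonicity.

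## 1 Introduction

In participatory budgeting (PB), residents vote on projects, and an aggregation rule selects a bundle of projects that the public budget can pay for. Chen, Lackner, and Maly [2022] added donations to this process. A voter may pledge money to a project, which lowers the price that the public pays for it. They showed that the following three requirements are compatible.

- **D1 (donation-no-harm).** Every voter is at least as well off as she would be if nobody donated.
- **D2 (donation-project-monotonicity).** A funded project stays funded when it receives a larger donation.
- **D3 (donation-welfare-monotonicity).** A larger donation never lowers the welfare of the outcome.

Their fourth requirement protects donors from their own donations. They proved it unattainable under mild conditions, and we do not consider it.

Of their three methods, only Pareto-$R$ satisfies all of D1–D3. Recognizing its winners is coNP-hard for each of their four welfare scores. This hardness comes from maximizing welfare, however, and none of the axioms mentions maximization. One could therefore hope to obtain D1–D3 from a greedy or approximate rule. Chen et al. close by suggesting greedy rules as a route to D1 in polynomial time.

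We determine how far this hope can be realized. Ignoring all donations satisfies D1–D3, so we require rules to be *exhaustive*: no further project may fit into the leftover budget. With unrestricted donations, this can already force optimality. Suppose that every project costs more than the budget, and that donations make a bundle $A$ affordable. After withdrawing the donations outside $A$, the only exhaustive bundle is $A$. By D3, the original outcome was at least as good as $A$.

To make a large bundle affordable in this way, donors must pay for almost everything. We therefore ask what happens if donations may cover at most a fraction $\gamma$ of each project's cost. We call a rule *non-degenerate* if, without donations, its score is at least that of the best single affordable project divided by a polynomial in the number of projects. All rules of Chen et al. are non-degenerate, as is greedy selection by marginal score.

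**Theorem 1.1.** *Assume $\mathrm P\neq\mathrm{NP}$. Fix $\gamma\in[0,1]$ and one of the four scores, and consider $\gamma$-capped instances without diversity constraints, with numbers in binary. The following are equivalent.*

1. *Some exhaustive, non-degenerate, polynomial-time rule satisfies D3.*
2. *Some exhaustive, non-degenerate, polynomial-time rule satisfies D1, D2, and D3.*
3. *The score is $\mathsf{score}^{+}_\Sigma$ and $\gamma<1/2$, or it is one of the other three and $\gamma\le1-1/\sqrt2$.*

| Score | D1–D3 in polynomial time | Every D3 rule is NP-hard | Hardness holds even with |
|---|---|---|---|
| $\mathsf{score}^{\max}_\Sigma$ | $\gamma\le1-1/\sqrt2$ | $\gamma>1-1/\sqrt2$ | dichotomous preferences |
| $\mathsf{score}^{\max}_{\min}$, $\mathsf{score}^{+}_{\min}$ | $\gamma\le1-1/\sqrt2$ | $\gamma>1-1/\sqrt2$ | polynomially bounded numbers |
| $\mathsf{score}^{+}_\Sigma$ | $\gamma<1/2$ | $\gamma\ge1/2$ | one voter (numbers in binary) |

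*Table 1: Results for exhaustive, non-degenerate rules. The scores are defined in Section 2.*

The lower bounds assume nothing about how a rule works. We use a sequence of donations to force the rule, one project at a time, into any one of exponentially many bundles. By D3, the rule must match all of these bundles on an instance where all the donations are present together.

Non-degeneracy can be dropped from the lower bounds if the rule must handle a single diversity constraint (Corollary 5.6). For $\mathsf{score}^{\max}_\Sigma$ and projects of equal cost, it can be replaced by D1, and the threshold is then exactly $1/2$ (Theorems 4.1 and 5.7).

**Related work.** The closest work is that of Chen et al. [2022], from which we take the model, the axioms, and the idea of securing D1 by extending the donation-free outcome. Wang et al. [2023] examine the donation axioms for approval-based rules. Talmon and Faliszewski [2019] study discount monotonicity, an analogue of D2, for optimal and greedy rules. Rey et al. [2023] survey the area. To our knowledge, earlier hardness results for PB with donations concern particular rules, and no bound covering all rules with D3 was known.

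Other axioms are known to force hardness. Examples are perfect representation in committee elections [Sánchez-Fernández et al., 2017] and truthfulness in approximating combinatorial public projects [Papadimitriou et al., 2008]. Our second method optimizes over a fixed family of bundles, as maximal-in-range mechanisms do [Nisan and Ronen, 2007].

## 2 Preliminaries

We write $[z]=\{1,\dots,z\}$, and $A+j$ for $A\cup\{j\}$.

An instance $I$ has a set $C=[m]$ of projects with positive integer *costs* $c_j$, a budget $B$, and a set of voters. Voter $i$ has a satisfaction $\mathsf{sat}_i(j)\in\mathbb N_0$ for each project $j$, and pledges a non-negative integer donation to it. Preferences are *dichotomous* if all satisfactions are $0$ or $1$, in which case a voter *approves* the projects with satisfaction $1$. The *price* $p_j$ is $c_j$ minus the total donation to $j$, or $0$ if this is negative. We write $c(A)$ and $p(A)$ for sums over a bundle $A\subseteq C$. Removing all donations from $I$ gives $I^0$.

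A bundle $A$ is *affordable* if $p(A)\le B$. An instance may also have *diversity constraints*, which bound from below and above the number of funded projects of each type. These are absent unless we mention them. A bundle is *feasible* if it is affordable and meets these bounds. A feasible bundle is *exhaustive* if adding any further project makes it infeasible.

The two utility functions are
$$\mu_i^+(A)=\sum_{j\in A}\mathsf{sat}_i(j),\qquad \mu_i^{\max}(A)=\max_{j\in A}\mathsf{sat}_i(j),$$
both being $0$ on the empty bundle. For $\star\in\{+,\max\}$, the scores are
$$\mathsf{score}^\star_\Sigma(A)=\sum_i\mu_i^\star(A),\qquad \mathsf{score}^\star_{\min}(A)=\min_i\mu_i^\star(A).$$
Utilities and scores do not depend on donations, and never decrease when a project is added.

A *rule* $R$ deterministically maps each instance to a feasible bundle. It is exhaustive if all its outcomes are. Fix a score and its utility function $\mu$. The axioms require the following for every instance $I$ and every $I'$ obtained from it by raising one voter's donation to one project $j$.

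- **D1:** $\mu_i(R(I))\ge\mu_i(R(I^0))$ for all voters $i$.
- **D2:** If $j\in R(I)$, then $j\in R(I')$.
- **D3:** $\mathsf{score}(R(I'))\ge\mathsf{score}(R(I))$.

**Definition 1 (cap).** An instance is *$\gamma$-capped* if $p_j\ge(1-\gamma)c_j$ for all $j$. A *rule for cap $\gamma$* needs to be defined, and to satisfy the axioms, only on $\gamma$-capped instances.

**Definition 2 (non-degeneracy).** A rule $R$ is *non-degenerate* if there is a constant $d\in\mathbb N_0$ such that
$$m^d\cdot\mathsf{score}(R(I^0))\ge\mathsf{score}(\{j\})$$
for every instance $I$ and every project $j$ with $c_j\le B$.

We call a rule *NP-hard* if an NP-complete problem can be decided in polynomial time with an oracle that returns $R(I)$.

## 3 Aggregation Methods for Capped Donations

Both methods start from a *base bundle* $A_0$, which is computed from $I^0$ and is exhaustive for $I^0$. By default, we take a highest-scoring project of cost at most $B$, if there is one, and then add projects in index order whenever their cost fits.

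### 3.1 The window method

This method works for every score. It also allows diversity constraints, provided that a base bundle is available.

We first build a chain $A_0\subset A_1\subset\cdots$ without looking at donations. Given $A_t$, let $E_t$ be the set of projects $j\notin A_t$ for which $A_t+j$ meets the diversity constraints. If $E_t=\emptyset$, the chain ends. Otherwise, let $u_t$ be the smallest cost in $E_t$, and define the *window*
$$W_t=\{j\in E_t: c_j\le\sqrt2\,u_t\}.$$
Order $W_t$ by non-increasing $\mathsf{score}(A_t+j)$, breaking ties by index. Adding its first project to $A_t$ gives $A_{t+1}$.

Now take the largest $t$ for which $A_t$ is affordable at the actual prices. If $A_t+j$ is affordable for some $j\in W_t$, return it for the first such $j$. Otherwise, return $A_t$.

**Example 1.** Let $B=1000$ and use $\mathsf{score}^+_\Sigma$ with a single voter.

| | $g$ | $a$ | $b$ | $e$ |
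|---|---|---|---|---|
| cost | 1000 | 100 | 140 | 200 |
| satisfaction | 20 | 2 | 3 | 9 |

Here $A_0=\{g\}$ and $W_0=\{a,b\}$. The chain adds $b$, then $a$, then $e$. If only $g$ receives a donation, then amounts of $100$, $140$, and $240$ yield $\{g,a\}$, $\{g,b\}$, and $\{g,a,b\}$, respectively.

### 3.2 The class method

This method is for $\mathsf{score}^+_\Sigma$ and a fixed $\gamma<1/2$. Choose a rational $\lambda$ with $1<\lambda\le2(1-\gamma)$, and an integer $h$ with $\lambda^h\ge2$.

Give project $j$ the weight $2^{m+1}\sum_i\mathsf{sat}_i(j)+2^j$. Weights are positive, distinct bundles have distinct total weights, and a heavier bundle never has a lower score.

For $k\ge0$, *class $k$* consists of the projects outside $A_0$ with cost in $[\lambda^k,\lambda^{k+1})$, ordered by decreasing weight. A *near-prefix* of a class is a possibly empty prefix together with at most one further project of the class. Let $\mathcal F$ contain each bundle $A\supseteq A_0$ for which there is a $k$ such that

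- $A$ contains all classes below $k$,
- $A$ meets each of the classes $k,\dots,k+h$ in a near-prefix, and
- $A$ is disjoint from all higher classes.

The method returns the heaviest affordable member of $\mathcal F$. One exists, since $A_0\in\mathcal F$.

If $k$ works for $A$ and $A$ contains class $k$, then $k+1$ works too. So for $A\neq C$ we may take $k$ to be the lowest class not contained in $A$. It follows that $|\mathcal F|\le1+m(m+1)^{2h+2}$, and $\mathcal F$ can be listed in polynomial time.

## 4 Axioms Under Small Caps

Since $A_0$ is exhaustive for $I^0$, both methods return $A_0$ on $I^0$. On $I$, they return a superset of $A_0$. Hence both satisfy D1, and with the default base bundle both are non-degenerate.

**Theorem 4.1.** *For each of the four scores, the window method satisfies D1–D3 and runs in polynomial time given $A_0$. It is exhaustive on $\gamma$-capped instances if $\gamma\le1-1/\sqrt2$. If all projects have the same cost, then $\gamma\le1/2$ suffices.*

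*Proof.* The chain has at most $m$ steps, and membership in a window is tested by $c_j^2\le2u_t^2$. This gives the running time. Let $t$ be the index selected on $I$.

*D3.* A larger donation cannot decrease $t$. If $t$ increases, the new outcome contains $A_{t+1}$, which scores at least as much as the old outcome by the order on $W_t$. If $t$ stays the same, every project of $W_t$ that fitted before still fits, so the score does not decrease.

*D2.* Let the donation to a funded project $j$ grow. If $j\in A_t$, it stays funded. Otherwise the outcome was $A_t+j$. Then $j\notin A_{t+1}$, since $A_{t+1}$ was not affordable. So the prices of $A_t$ and $A_{t+1}$ are unchanged, and hence so is $t$. The same projects of $W_t$ fit as before, and the outcome is again $A_t+j$.

*Exhaustiveness.* Any project that can be added to the outcome belongs to $E_t$, so assume $E_t\ne\emptyset$. Put $u=u_t$ and $\delta=B-p(A_t)$. As $A_{t+1}$ is not affordable, $\delta<\sqrt2\,u$. By the cap, every project in $E_t$ has price at least $u/\sqrt2$, and every project in $E_t\setminus W_t$ has price greater than $u$.

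If a project of $W_t$ is added, the remaining budget is less than
$$\sqrt2\,u-u/\sqrt2=u/\sqrt2,$$
so nothing else fits. If no project of $W_t$ fits, then $\delta<u$, because $W_t$ contains a project of cost $u$. Hence no project of $E_t\setminus W_t$ fits either.

For equal costs and $\gamma\le1/2$, we have $W_t=E_t$ and $\delta<u$, and all prices are at least $u/2$. So there is room for at most one further project, and the method adds one whenever possible. ∎

The window method can also guarantee welfare.

**Proposition 4.2.** *Consider $\mathsf{score}^{\max}_\Sigma$ and $\gamma\le1-1/\sqrt2$, without diversity constraints and with all costs at most $B$. With a suitable base bundle computed in polynomial time, the window method achieves at least $\frac12(1-1/e)$ times the optimal score.*

*Proof.* The score is monotone and submodular. Such a function can be maximized under a knapsack constraint within a factor $1-1/e$ in polynomial time [Sviridenko, 2004]. Apply this to $I^0$ and extend the result to an exhaustive bundle $A_0$.

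An optimal bundle for $I$ has cost at most $\sqrt2B$. Partition it into as few parts of cost at most $B$ as possible. Any two parts together cost more than $B$, so three parts would cost more than $3B/2>\sqrt2B$. Thus there are at most two parts. By subadditivity, the optimum for $I$ is at most twice the optimum for $I^0$. ∎

For the additive sum, larger caps are possible.

**Theorem 4.3.** *For $\mathsf{score}^+_\Sigma$ and each fixed $\gamma<1/2$, the class method is an exhaustive polynomial-time rule for cap $\gamma$ that satisfies D1–D3.*

*Proof.* The family $\mathcal F$ and the weights do not depend on donations. A larger donation to $j$ keeps all affordable members of $\mathcal F$ affordable, and every newly affordable member contains $j$. This gives D2 and D3.

Suppose that the outcome $A$ leaves room for a project $j\notin A$. Let $k$ be the lowest class not contained in $A$. If $j$ lies in a class above $k+h$, then $p_j\ge\lambda^{k+h+1}/2\ge\lambda^{k+1}$, so an unfunded project of class $k$ also fits. We may therefore assume that $j$ lies in a class $\ell$ with $k\le\ell\le k+h$.

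If $A$ meets class $\ell$ in a prefix, then $A+j$ is a heavier affordable member of $\mathcal F$. Otherwise, $A$ meets it in a prefix and one further project $j'$. The project $j''$ directly after that prefix is unfunded and heavier than $j'$. Moreover,
$$p_{j''}<\lambda^{\ell+1}\le2(1-\gamma)\lambda^\ell\le p_j+p_{j'}.$$
So replacing $j'$ by $j''$ gives a heavier affordable member of $\mathcal F$. Both cases contradict the choice of $A$. ∎

## 5 Computational Lower Bounds

We begin with an example of what changes just above $1-1/\sqrt2$.

**Example 2.** Suppose that a rule is committed to some projects, and that three others remain: $x$ and $x'$ of cost $1000$, and $y$ of cost $1420$. Let $\gamma=0.3$.

If only $y$ is discounted, to $994$, and $994$ is left in the budget, then an exhaustive rule must add $y$. If only $x$ and $x'$ are discounted, to $700$ each, and $1400$ is left, then it must add both. Donors can thus dictate a binary choice. Our first two reductions chain many such choices and use D3 to make them irreversible.

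### 5.1 Forcing a rule to fund a bundle

Fix a rational $\beta\in(0,1)$ with $1-\beta\le\gamma$. Take a donation-free instance and a bundle $A^*$ with $c(A^*)=B$, and put $Q=C\setminus A^*$. For $D\subseteq Q$ and $0\le\delta\le(1-\beta)B$, define $I(D,\delta)$ by the following donations, all made by one fixed voter.

- Each project $j\in D$ is *discounted* to the price $\beta c_j$.
- The projects in $A^*$ receive $\delta$ in total, in proportion to their costs.

These instances are $\gamma$-capped. We use rational amounts of money for readability. In each reduction, one polynomially bounded scaling factor makes all amounts that occur integral.

We say that $R$ is *anchored* if all its outcomes on these instances contain $A^*$. In that case, write
$$F(D,\delta)=R(I(D,\delta))\setminus A^*,\qquad v(T)=\mathsf{score}(A^*\cup T)\quad\text{for }T\subseteq Q.$$
If $R$ is exhaustive, then $F(D,\delta)$ is a maximal subset of $Q$ of price at most $\delta$. If $R$ satisfies D3, then $v(F(D,\delta))$ is non-decreasing in both $D$ and $\delta$, since donations can be raised one at a time.

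**Definition 3 (forcing sequence).** Let $s_1,\dots,s_k$ be distinct projects in $Q$, and put $S_t=\{s_1,\dots,s_t\}$, with $S_0=\emptyset$. The sequence is *forcing* if the following holds for each $t\in[k]$. When exactly the projects in $S_t$ are discounted, every $T\subseteq Q$ with
$$p(T)\le p(S_t)\quad\text{and}\quad v(T)\ge v(S_{t-1})\tag{1}$$
is a subset of $S_t$.

**Lemma 5.1.** *Let $R$ be exhaustive and anchored, and let it satisfy D3. Let $S$ be the set of projects of a forcing sequence, with $\beta c(S)\le(1-\beta)B$. Then $v(F(D,\beta c(S)))\ge v(S)$ whenever $S\subseteq D\subseteq Q$.*

*Proof.* We show by induction that $F(S_t,\beta c(S_t))=S_t$. This holds for $t=0$ because costs are positive. For $t\ge1$, the set $T=F(S_t,\beta c(S_t))$ satisfies (1), by feasibility and by D3 together with the induction hypothesis. Hence $T\subseteq S_t$. All of $S_t$ fits, so maximality gives $T=S_t$. Finally, enlarge the discounted set from $S$ to $D$ and apply D3. ∎

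In the next three theorems, $A^*$ consists of a single project $g$ with $c_g=B=3c(Q)$, and $\beta\le3/4$. Every $\delta\le\beta c(Q)$ is then permitted.

**Lemma 5.2.** *Let $R$ satisfy D3 and be non-degenerate with constant $d$. If $\mathsf{score}(\{g\})>m^d\,\mathsf{score}(Q)$, then $R$ is anchored.*

*Proof.* By non-degeneracy, the outcome without donations scores more than $Q$. By D3, so does the outcome on every $I(D,\delta)$. No subset of $Q$ does, so each of these outcomes contains $g$. ∎

### 5.2 The threshold $1-1/\sqrt2$

Let $\gamma>1-1/\sqrt2$. Choose a rational $\beta$ with $\max\{1-\gamma,\,0.7\}\le\beta<1/\sqrt2$. Since $2\beta^2<1$, there is a rational $w$ with
$$2\beta<w<1/\beta.\tag{2}$$
In particular, $1<w<3/2$. All projects in $Q$ will cost $1$ or $w$. By (2), every discounted project has price below $1$, while every undiscounted project has price at least $1$.

Both reductions start from the following NP-complete problem.

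> **Vertex Cover**
> **Input:** A graph $G=([r],E)$ and an integer $\kappa\in[r]$.
> **Question:** Is there a set of $\kappa$ vertices that meets every edge?

**Theorem 5.3.** *Let $\gamma>1-1/\sqrt2$. Every exhaustive, non-degenerate rule for cap $\gamma$ that satisfies D3 for $\mathsf{score}^{\max}_\Sigma$ is NP-hard. This holds even with dichotomous preferences, three distinct costs, and polynomially bounded numbers.*

*Proof.* Let $(G,\kappa)$ be given, and put $N=5r^2$.

*Projects.* For each vertex $i$, *block $i$* consists of two *options*, $X_i=\{x_i,x_i'\}$ and $Y_i=\{y_i,y_i'\}$. Project $y_i$ costs $w$, and the other three cost $1$. The blocks make up $Q$.

*Voters.* Each voter approves exactly the projects listed for her.

- For each $i$ and each pair $(x,y)\in X_i\times Y_i$, a group of $N^3+(r-i)N^2$ voters approves $x$ and $y$. We call this group a *cell* of block $i$.
- For each $i$, there are $N$ voters who approve $x_i$, and $2N$ voters who approve $y_i$.
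- For each edge $\{i,j\}$, one voter approves $y_i$ and $y_j$.
- There are $M$ voters who approve $g$, where $M-1$ is $m^d$ times the number of other voters.

The instance has polynomial size, and the rule is anchored by Lemma 5.2. For $T\subseteq Q$,
$$v(T)=M+N^3v_1(T)+N^2v_2(T)+Nv_3(T)+v_4(T),$$
where

- $v_1(T)$ counts the cells *covered* by $T$, that is, those that approve a project of $T$;
- $v_2(T)$ is the sum of $r-i$ over the covered cells, $i$ being the block of the cell;
- $v_3(T)=|\{i:x_i\in T\}|+2\,|\{i:y_i\in T\}|$;
- $v_4(T)$ counts the edges that meet $\{i:y_i\in T\}$.

Each of $v_2,v_3,v_4$ is less than $N$. Thus $v$ compares sets lexicographically by $(v_1,v_2,v_3,v_4)$.

For $K\subseteq[r]$, form a sequence by going through $i=1,\dots,r$, appending $y_i,y_i'$ if $i\in K$ and $x_i,x_i'$ otherwise.

**Claim 1.** *This sequence is forcing for every $K$.*

*Proof of Claim 1.* Let $T$ satisfy (1). Put $S=S_{t-1}$, and let $s_t$ lie in block $i$. Every project covers two cells, and the projects of $S$ cover pairwise different cells. So $v_1(T)\ge v_1(S)$ gives $|T|\ge t-1$. The $t$ projects of $S_t$ have strictly lower prices than all others. Hence $|T|\ge t$ implies $T=S_t$, and we may assume $|T|=t-1$.

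Then $v_1(T)=v_1(S)$, and no cell is covered twice by $T$. In each block, $T$ is therefore contained in one option and has at most two projects. Subject to this, $v_2$ is maximized exactly by filling the earliest blocks, as $S$ does. Since $v_2(T)\ge v_2(S)$, the sets $T$ and $S$ have equally many projects in every block. It follows that $v_2(T)=v_2(S)$ and $v_3(T)\ge v_3(S)$.

In each block $h<i$, the set $T$ consists of a whole option, and so has at least the price that $S$ has there. In block $i$, there are three cases.

- $S$ and $T$ have no project there, and $S_t$ has price at most $\beta w$ there.
- $S$ has $x_i$, the set $S_t$ has price $2\beta$ there, and $T$ has price at least $\beta$ there.
- $S$ has $y_i$, the set $S_t$ has price $\beta w+\beta$ there, and $T$ has price at least $\beta$ there.

In each case, $p(T)\le p(S_t)$ implies that the price of $T$ in the blocks before $i$ exceeds that of $S$ by at most $\beta w<1$.

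Now consider how $T$ could differ from $S$. Replacing $X_h$ by $Y_h$ for some $h<i$ raises the price by $w+1-2\beta>1$, which is impossible. Replacing $x_i$ by $y_i$ requires $w$ in block $i$, where at most $2\beta<w$ is available. The remaining possibilities are to replace $Y_h$ by $X_h$, to replace $x_i$ by $x_i'$ or $y_i'$, or to replace $y_i$ by another project of its block. Each of these strictly lowers $v_3$. Since $v_3(T)\ge v_3(S)$, we conclude that $T=S$. ◆

*Correctness.* Evaluate the rule once to obtain
$$T=F\big(Q,\ \beta(2r+\kappa(w-1))\big).$$
All of $Q$ is discounted, so $c(T)\le2r+\kappa(w-1)$. We show that if $G$ has a vertex cover of size $\kappa$, then $\{i:y_i\in T\}$ is one. Checking this set then decides the instance.

Let $K$ be such a cover, and let $S$ be the set of projects in its sequence. Then $c(S)=2r+\kappa(w-1)$, so Lemma 5.1 gives $v(T)\ge v(S)$. The set $S$ covers every cell, and therefore so does $T$. Hence $T$ and $S$ agree on $v_1$ and $v_2$, and $v_3(T)\ge v_3(S)=r+\kappa$.

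Let $T_i$ be the part of $T$ in block $i$. It covers all four cells, so it contains $X_i$ or $Y_i$. We have
$$v_3(T_i)-1\le\frac{c(T_i)-2}{w-1}.\tag{3}$$
Indeed, equality holds for $T_i=X_i$ and for $T_i=Y_i$. Otherwise $|T_i|\ge3$, and (3) is strict: its left side is at most $2$, and its right side is at least $1/(w-1)>2$.

Summing (3) over all blocks gives $v_3(T)\le r+\kappa$. So equality holds throughout. Every $T_i$ is an option, and $T_i=Y_i$ for exactly $\kappa$ indices $i$. Now $v(T)\ge v(S)$ gives $v_4(T)\ge v_4(S)=|E|$, so these indices form a vertex cover. ∎

For the minimum scores, we use longer options. Prices alone then prevent the rule from changing a completed choice.

**Theorem 5.4.** *Let $\gamma>1-1/\sqrt2$ and $\star\in\{+,\max\}$. Every exhaustive, non-degenerate rule for cap $\gamma$ that satisfies D3 for $\mathsf{score}^\star_{\min}$ is NP-hard. This holds even with three distinct costs and polynomially bounded numbers.*

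*Proof.* Let $(G,\kappa)$ be given.

*Projects.* Block $i$ has the options $X_i=\{x_i^1,\dots,x_i^5\}$ and $Y_i=\{y_i^1,\dots,y_i^5\}$. Project $y_i^1$ costs $w$, and the other nine cost $1$.

*Voters.* We define a list $P_1,\dots,P_L$ of pairs of projects. For $i=1,\dots,r$ in turn, append the $25$ pairs $\{x_i^a,y_i^b\}$. Order them so that, for each of the nested rectangles
$$[1]\times[1],\quad[2]\times[1],\quad[2]\times[2],\quad[3]\times[2],\quad\dots,\quad[5]\times[5],$$
the pairs with $(a,b)$ in the rectangle precede the block's other pairs. After all blocks, append $\{y_i^1,y_j^1\}$ for each edge $\{i,j\}$.

For $\ell\in[L]$, voter $\ell$ has satisfaction $\ell$ for $g$ and $L+1$ for each project in $P_\ell$. One more voter has satisfaction $L+1$ for $g$. All other satisfactions are zero.

We have $\mathsf{score}(Q)=0$ and $\mathsf{score}(\{g\})=1$, so the rule is anchored by Lemma 5.2. For both utility functions, $v(T)$ is the least $\ell$ with $T\cap P_\ell=\emptyset$, or $L+1$ if there is none. A set meets all pairs of the rectangle $[a]\times[b]$ in block $i$ exactly if it contains $x_i^1,\dots,x_i^a$ or contains $y_i^1,\dots,y_i^b$.

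For $K\subseteq[r]$, form a sequence by going through $i=1,\dots,r$, appending $y_i^1,\dots,y_i^5$ if $i\in K$ and $x_i^1,\dots,x_i^5$ otherwise.

**Claim 2.** *This sequence is forcing for every $K$.*

*Proof of Claim 2.* Let $T$ satisfy (1), and put $S=S_{t-1}$. Let $s_t$ lie in block $i$, where $S$ has $k\le4$ projects. Whenever $S$ meets all pairs in an initial segment of the list, so does $T$. In particular, $T$ contains an option of each block before $i$, and has at least the price of $S$ there. Hence the price of $T$ in block $i$ is at most that of $S_t$ in block $i$.

We next show that $T$ contains the projects of $S$ in block $i$. This is trivial for $k=0$, so let $k\ge1$.

- If $S$ contains $x_i^1,\dots,x_i^k$, then $T$ meets all pairs of $[k]\times[k]$. The alternative $y_i^1,\dots,y_i^k$ has price $w+k-1>\beta(k+1)$, which is too much.
- If $S$ contains $y_i^1,\dots,y_i^k$, then $T$ meets all pairs of $[k+1]\times[k]$. The alternative $x_i^1,\dots,x_i^{k+1}$ has price $k+1>\beta(w+k)$, which is too much.

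So $T$ has at least the price of $S$ in every block, and its total excess is at most $p_{s_t}<1$. If $T$ contained the undiscounted option of a block before $i$, the excess in that block would be at least
$$5-\beta(w+4)>4(1-\beta)>1.$$
Therefore $T\supseteq S$. Finally, $p(T\setminus S)<1$ implies $T\setminus S\subseteq\{s_t\}$. ◆

*Correctness.* Compute $T=F(Q,\beta(5r+\kappa(w-1)))$ and put $K'=\{i:y_i^1\in T\}$. Suppose that $G$ has a vertex cover of size $\kappa$. Its sequence has total cost $5r+\kappa(w-1)$ and meets every pair. By Lemma 5.1, $T$ also meets every pair. Hence $K'$ is a vertex cover, and $T$ has at least five projects in every block. Thus
$$5r+|K'|(w-1)\le c(T)\le5r+\kappa(w-1),$$
so $|K'|\le\kappa$. Checking whether $K'$ is a vertex cover of size at most $\kappa$ decides the instance. ∎

### 5.3 The threshold $1/2$

For $\mathsf{score}^+_\Sigma$, hardness requires large numbers. With polynomially bounded satisfactions, knapsack dynamic programming finds an optimal bundle in polynomial time.

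**Theorem 5.5.** *Let $\gamma\ge1/2$. Every exhaustive, non-degenerate rule for cap $\gamma$ that satisfies D3 for $\mathsf{score}^+_\Sigma$ is NP-hard when numbers are encoded in binary. This holds even with one voter.*

*Proof.* We reduce from Subset Sum: given distinct positive integers $z_1,\dots,z_r$ and a positive integer $Z\le\sum_jz_j$, does some subset sum to $Z$?

*Construction.* Put $\beta=1/2$ and $L=1+\sum_jz_j$. Let $Q=[r]$, with costs $c_j=L+z_j$. These are distinct and lie strictly between $L$ and $2L$. The voter has satisfaction $c_j$ for $j\in Q$, and $m^dc(Q)+1$ for $g$. The rule is anchored by Lemma 5.2, and $v(T)=v(\emptyset)+c(T)$.

*Forcing.* Every sequence with decreasing costs is forcing. To see this, let $T$ satisfy (1), and put $O=S_t\setminus T$ and $U=T\setminus S_t$. The two conditions in (1) become
$$c(U)\le c(O)/2\qquad\text{and}\qquad c(U)\ge c(O)-c_{s_t}.$$
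So $c(O)\le2c_{s_t}$. Since $s_t$ is the unique cheapest project in $S_t$, we get $|O|\le1$. Then $c(U)\le c(O)/2<L$, so $U=\emptyset$.

*Correctness.* For each $\kappa\in[r]$, compute $T_\kappa=F(Q,(\kappa L+Z)/2)$. Feasibility gives $c(T_\kappa)\le\kappa L+Z$. If some $\kappa$ of the integers sum to $Z$, then Lemma 5.1 gives equality. Conversely, equality implies $\sum_{j\in T_\kappa}z_j=Z$, by taking remainders modulo $L$. ∎

Non-degeneracy was used only to keep $g$ funded. A diversity constraint has the same effect.

**Corollary 5.6.** *Theorems 5.3–5.5 hold without non-degeneracy for rules that are exhaustive and satisfy D3 on instances with one diversity constraint.*

*Proof.* Use the same constructions with $d=0$, and give $g$ a type of its own with lower and upper bound $1$. Every rule is then anchored, and the constraint places no restriction on $Q$. The rest of each proof is unchanged. ∎

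Donation-no-harm can also anchor a rule. This gives a lower bound without non-degeneracy, diversity constraints, or an expensive project. It matches the last statement of Theorem 4.1.

**Theorem 5.7.** *Let $\gamma>1/2$. Every exhaustive rule for cap $\gamma$ that satisfies D1 and D3 for $\mathsf{score}^{\max}_\Sigma$ is NP-hard. This holds even if all projects have the same cost and preferences are dichotomous.*

*Proof.* Choose a positive rational $\beta$ with $1-\gamma\le\beta<1/2$. We reduce from Independent Set, which asks whether a graph $G$ has $\kappa\ge1$ pairwise non-adjacent vertices.

*Construction.* Take $\kappa+1$ disjoint copies of $G$, and let $N$ be their total number of edges plus one. Every vertex is a project of cost $1$, and $B=\kappa$. For each edge, one voter approves its two ends. For each vertex $j$, there are $N-\deg(j)\ge1$ voters who approve only $j$. The score of a bundle $A$ is then $N|A|-e(A)$, where $e(A)<N$ counts the edges inside $A$.

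Evaluate $A^*=R(I^0)$. By exhaustiveness, $|A^*|=\kappa$, so $c(A^*)=B$. Each project in $A^*$ is the only approved project of some voter, so D1 makes the rule anchored. Let $D$ be the vertex set of a copy of $G$ that is disjoint from $A^*$. Every $\delta\le\beta\kappa$ is permitted, since $\beta<1-\beta$.

*Forcing.* Every sequence of $\kappa$ distinct projects in $D$ is forcing. Indeed, a set $T$ satisfying (1) has at least $t-1$ projects. If one of them were undiscounted, then $p(T)\ge1+(t-2)\beta>t\beta=p(S_t)$.

*Correctness.* Compute $T=F(D,\beta\kappa)$. If $G$ has an independent set of size $\kappa$, then Lemma 5.1 gives $v(T)\ge v(\emptyset)+N\kappa$. Each project adds at most $N$ to the score, so $|T|\ge\kappa$. Since $p(T)\le\beta\kappa$, the set $T$ consists of exactly $\kappa$ projects of $D$. The bound on $v(T)$ now gives $e(T)=0$. Checking whether $T$ is an independent subset of $D$ of size $\kappa$ decides the instance. ∎

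*Proof of Theorem 1.1.* Theorems 4.1 and 4.3, with the default base bundle, show that statement 3 implies statement 2. Statement 2 trivially implies statement 1. If statement 3 fails, then Theorems 5.3–5.5 rule out statement 1. ∎

## 6 Outlook

Above the thresholds, no exhaustive, non-degenerate rule satisfies D3 in polynomial time unless $\mathrm P=\mathrm{NP}$. This limits the greedy approach suggested by Chen et al. [2022].

Giving up either D3 or exhaustiveness restores tractability for every cap. Extending $A_0$ by adding projects in a fixed order whenever they fit is exhaustive and satisfies D1 and D2. Returning the last affordable bundle of the chain in Section 3.1 satisfies D1–D3, but may leave room for further projects.

Two questions remain open. For $\mathsf{score}^{\max}_\Sigma$ with arbitrary costs and $1-1/\sqrt2<\gamma\le1/2$, we do not know whether D1 can replace non-degeneracy in the lower bound. We also do not know whether randomized rules, with D3 required only in expectation, can handle larger caps.
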